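# Are Reed–Solomon Proximity Gaps an Instance of the Schwartz–Zippel Lemma?

Claude

*Autonomous unpublished manuscript*

## Abstract

The words within $e$ errors of a Reed–Solomon (RS) code form an algebraic set. If this set had defining equations of low degree, the proximity gap theorem of Ben-Sasson, Carmon, Ishai, Kopparty and Saraf would follow by restricting one equation to an affine space. We determine the degree that is needed. For blocklength $n$, dimension $k+1=\rho n$ and every $1\le e\le n-k-2$, it is
$$\binom ne\Big/\binom{n-k-2}{e}\ \ge\ (1-\rho)^{-e},$$
up to a factor $O(n^2)$. At constant rate and relative radius this is exponential, even inside the unique decoding radius.

The picture reverses when the equation may depend on the family of words being tested. Fix the rate and a relative radius below the Johnson bound. On every irreducible variety $W$ of words, the points at which mutual correlated agreement fails lie in a proper closed subset of degree $O(n)\cdot\deg W$. This holds in every characteristic, and the constant does not depend on $W$. In characteristic greater than $k$, the same holds up to any fixed gap from capacity, with $n^{O(1)}$ in place of $O(n)$. As a consequence, below the Johnson bound the close points of any affine space form a union of flats, of which at most $O(n)^j$ have codimension $j$.

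## 1 Introduction

Many proof systems and cryptographic protocols check that several words are near an RS code by checking one random linear combination of them. The soundness of this step rests on the *proximity gap* theorem of [BCIKS20]. It says that, below the Johnson radius, an affine space over $\mathbb F_q$ that contains one far word has only an $O(n^2/q)$ fraction of close words.

The theorem has since been strengthened in several directions. Ben-Sasson et al. [BCHKS25] reduced the error to $O(n/q)$. Haböck [Hab25] and Bordage et al. [BCGM26] treated the stronger notion of mutual correlated agreement [ACFY24], the latter for all polynomial generators. In large characteristic, the decoder of Brakensiek et al. [BCPZZ26] led Jeronimo [Jer26] to error $n^{O(1)}/q$ up to capacity; see also [DKT26, HKS26].

All these errors have the form "degree over field size". The simplest explanation would be that every far word is separated from all close words by a polynomial of low degree. One would restrict that polynomial to the affine space and apply the Schwartz–Zippel lemma. This raises a question that does not seem to have been studied:

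> *What is the degree of the equations that define closeness to a Reed–Solomon code?*

Throughout, $\mathbb F$ is the algebraic closure of $\mathbb F_q$, and $\mathcal D\subseteq\mathbb F_q$ has size $n$. The code $V\subset\mathbb F^{\mathcal D}$ consists of the evaluations of polynomials of degree at most $k$, and $\rho=(k+1)/n$. For $I\subseteq\mathcal D$, let $V_I$ be the space of words that agree with some codeword on all of $I$. The words within $e=\delta n$ errors of $V$ form the set
$$N_e=\bigcup_{|I|=n-e}V_I .$$

### 1.1 Global equations

An *equation for $N_e$* is a polynomial on $\mathbb F^{\mathcal D}$ that vanishes on $N_e$. The word $u^*=(x^{k+1})_{x\in\mathcal D}$ is at distance $n-k-1$ from $V$, which is the largest possible distance. Our first result says that low-degree equations cannot tell it from a close word.

**Theorem 1.1 (Degree of global equations).** *Let $1\le e\le n-k-2$ and $\tau=\binom ne/\binom{n-k-2}e$.*

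1. ***Lower bound:*** *A polynomial of degree $t$ that is nonzero at $u^*$ vanishes identically on at most a $t/\tau$ fraction of the spaces $V_I$ with $|I|=n-e$.*
2. ***Upper bound:*** *For every $u\notin N_e$, some equation for $N_e$ of degree at most $\lceil n^2\tau\rceil$ is nonzero at $u$.*

*Thus the least degree in which $N_e$ is cut out lies between $\tau\ge(1-\rho)^{-e}$ and $\lceil n^2\tau\rceil$.*

The equations in Item 2 are products of parity checks, so this naive construction is nearly optimal.

**Corollary 1.2 (Finite fields).** *Let $e,\tau$ be as above, and let $F$ have degree $t$ with $F(u^*)\ne0$. Take a uniform codeword over $\mathbb F_q$ and overwrite a uniform set of $e$ positions with uniform elements of $\mathbb F_q$. Then $F$ vanishes at the resulting word with probability at most $t/\tau+t/q$. If $F$ vanishes on $N_e\cap\mathbb F_q^{\mathcal D}$, then $t\ge\min(q,\tau)$.*

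This follows by applying Schwartz–Zippel on each $V_I$ where $F$ is not identically zero. At constant rate, $O(\log q)$ errors already force the degree up to $q$. At constant relative radius, the argument proposed above therefore works only over exponentially large fields. In that range a union bound already gives a proximity gap [BCIKS20, Section 1].

### 1.2 What low-degree equations detect

For a word $u$, let $\beta(u)$ be the least $j$ for which the Berlekamp–Welch system
$$A(x)u_x=B(x)\quad(x\in\mathcal D),\qquad \deg A\le j,\quad \deg B\le k+j\tag{1.1}$$
has a nonzero solution. A pole outside $\mathcal D$ costs this system no more than an error does; for example, $\beta(u^*)=1$.

**Theorem 1.3 (Berlekamp–Welch is nearly complete).** *Let $1\le e\le n-k-2$ and $t\ge1$, and let $\lambda$ be the least integer with $(1-\rho)^{-\lambda}>t$.*

1. *If $e<\beta(u)$, some equation for $N_e$ of degree at most $e+1$ is nonzero at $u$.*
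2. *If $e\ge\lambda\,\beta(u)$, every equation for $N_e$ of degree at most $t$ vanishes at $u$.*

Item 1 is classical, and the content is in Item 2. At constant rate, equations of degree $\mathrm{poly}(n)$ measure $\beta(u)$ up to a factor $O(\log n)$, whatever the Hamming distance of $u$ may be.

### 1.3 Equations on a variety

We now let the equation depend on the family of words. Let $W\subseteq\mathbb F^{\mathcal D}$ be an irreducible variety.

**Definition 1.4 (Exceptional points).** A point $u\in W$ is *exceptional* if there is a set $I$ with $|I|\ge(1-\delta)n$ such that $u\in V_I$ and $W\not\subseteq V_I$.

If $W$ contains a far word, then all its close words are exceptional. If $W=u_0+\mathrm{span}(u_1,\dots,u_l)$, the exceptional points are exactly those at which mutual correlated agreement fails. By the *degree* of a closed set we mean the sum of the degrees of its irreducible components.

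**Theorem 1.5 (Equations on a variety).** *The exceptional points of any irreducible variety $W$ lie in a proper closed subset of $W$ of degree at most $\Lambda\cdot\deg W$, in each of the following cases.*

- ***Johnson bound:*** *If $\delta\le1-\sqrt\rho-\sqrt\rho/m$ for an integer $m\ge1$, then*
$$\Lambda=\Lambda_{\mathsf J}:=\frac{4(m+1)^5}{\rho}\,n .$$
- ***Capacity bound:*** *Fix $\rho_0,\eta>0$. If $\rho\ge\rho_0$, $\delta\le1-\rho-\eta$, the characteristic exceeds $k$, and $n$ is large enough, then $\Lambda=n^{O_{\rho_0,\eta}(1)}$.*

*In particular, on an affine space of any dimension, a nonzero polynomial of degree at most $\Lambda$ vanishes at all exceptional points.*

**Remark 1.1 (Comparison with earlier bounds).** For lines and parameterized curves, Theorem 1.5 recovers the dependence on $n$ in [BCHKS25, Jer26], and we do not improve the known constants there. What is new is that the exceptional set is confined algebraically, on every variety, with no loss in its dimension or genus. The order $n$ in $\Lambda_{\mathsf J}$ is optimal already for lines [BCIKS20, Remark 1.2].

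**Organization of the rest of the paper:** Section 2 outlines the proofs and Section 3 derives applications. Theorems 1.1 and 1.3 are proved in Section 4. The two cases of Theorem 1.5 are proved in Sections 5 and 6.

## 2 Proof overview

**The lower bound.** Put $r=n-k-2$. The syndromes of single errors are $n$ points on the rational normal curve of degree $r$, and the syndrome of $u^*$ is one more point on that curve. A form of degree $t$ that does not vanish on the curve has at most $tr$ zeros on it. Projecting from one of the $n$ points gives the same configuration with one error fewer. So the order of vanishing at that point is at least the degree needed for $e-1$ errors. Each error therefore multiplies the degree by at least $n/r$.

**The upper bound.** Following [BCIKS20], we run the Guruswami–Sudan decoder on the generic word of $W$. Cramer's rule gives an interpolating polynomial whose coefficients have degree $O(n)$ in the word. Hensel lifting gives conditions of degree $O(n)$ in those coefficients. Together they give degree $O(n^2)$.

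On a line, [BCHKS25] saves a factor $n$ by leaving slack in the linear system and counting solutions of bounded degree in the parameter. That count deteriorates as the dimension or genus of $W$ grows. We keep the slack, but use the whole solution space, which has dimension $s=\Omega(n)$. Let $G$ be the greatest common divisor of all solutions.

- The Plücker coordinates of the solution space have degree $O(n)$ in the word, and $G$ contributes to them $s$ times. Hence a condition of degree $O(n)$ in the coefficients of $G$ costs only degree $O(n)$ in the word. We apply Hensel lifting to $G$ alone.
- The cofactors of $G$ may have coefficients of degree $O(n)$, but they are coprime. One resultant of constant degree handles them.

**Relationship with earlier work.** The recursion in the lower bound is an algebraic form of Schönheim's bound for covering designs [Sch64], with multiplicities in place of blocks. The matching construction is the usual random covering. The link between Hankel minors and secant varieties of the rational normal curve is classical [Har92]. Measuring a kernel by its Plücker coordinates is standard in work on Siegel's lemma [BV83]. Our treatment of Hensel lifts and inseparable factors follows [BCIKS20, Appendices A and C]. Section 6 is a direct adaptation to varieties of the argument of [Jer26], which builds on [BCPZZ26, Kop15].

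## 3 Applications

### 3.1 The structure of the close points of an affine space

Let $U\subseteq\mathbb F^{\mathcal D}$ be an affine space. Call the nonempty sets $U\cap V_I$ with $|I|\ge(1-\delta)n$ its *flats*. Their union is the set of close points of $U$. There are exponentially many sets $I$, and a proximity gap bounds only the number of flats of codimension one. Since Theorem 1.5 holds for nonlinear varieties, it can be iterated.

**Corollary 3.1 (Flats of every codimension).** *In either case of Theorem 1.5, at most $1+\Lambda+\dots+\Lambda^j$ distinct flats have codimension at most $j$ in $U$.*

*Proof.* Build a tree with root $U$, in which the children of a variety are the components of the closed set given by Theorem 1.5. The nodes at depth $i$ have codimension at least $i$ and total degree at most $\Lambda^i$.

Suppose the flat $U\cap V_I$ is strictly contained in a node $W$. Then $W\not\subseteq V_I$, so every point of the flat is exceptional for $W$. The flat is irreducible, so it lies in a child of $W$. Hence every flat is a node, at depth at most its codimension. ∎

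The order $n^j$ is optimal for fixed $j$. Take $S\subset\mathcal D$ of size $e+j\le n-k-1$. Let $U$ consist of the words that are zero outside $S$ and agree on $S$ with a monic polynomial of degree $j$. Each choice of $j$ roots in $S$ gives a flat that is a single point, and there are $\binom{e+j}j$ choices. The closest earlier result we know is an incidence count for a particular two-parameter family in [CWYZ26].

### 3.2 Small challenge sets and rational words

**Corollary 3.2 (Rational families).** *Assume the Johnson case of Theorem 1.5. Let $w_x=a_x/b_x$, where $a_x,b_x\in\mathbb F[Z_1,\dots,Z_l]$ have total degree at most $d$ and $b_x\neq 0$. Let $z$ be uniform in $S^l$, for a finite set $S\subset\mathbb F$. Except with probability $d\Lambda_{\mathsf J}/|S|$, the following holds: if all $b_x(z)\ne0$ and $w(z)\in V_I$ with $|I|\ge(1-\delta)n$, then $w(Z)$ satisfies the equations of $V_I$ identically.*

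The proof is in Section 5.3. The bound does not depend on $l$, and $S$ need not be a field. The denominators may also vary with $x$, as in $w_x=1/(Z-f(x))$. For such words, clearing denominators and applying the theorem for parameterized curves would lose another factor $n$.

### 3.3 Multiplying Shamir secrets

Suppose $t$ secrets are shared among $n$ parties by polynomials of degree $r$. Their product is a sum of locally computed terms when $tr<n$, and no scheme with privacy threshold $r$ does better [BIW10]. The dual form of our lower bound shows that the limit grows exponentially in $e$ if each term may involve $e$ parties.

**Corollary 3.3.** *Let $1\le e\le r<n$, $t<\binom ne/\binom re$ and $y\in\mathbb F_q$. There are constants $c_{\mathbf x}\in\mathbb F_q$ such that all polynomials $f_1,\dots,f_t$ of degree at most $r$ satisfy*
$$f_1(y)\cdots f_t(y)=\sum_{\mathbf x}c_{\mathbf x}\,f_1(x_1)\cdots f_t(x_t),$$
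*where $\mathbf x$ ranges over the tuples in $\mathcal D^t$ with at most $e$ distinct entries.*

The proof is in Section 4.2.

## 4 Global Equations — Exponential Degree

### 4.1 Syndromes

Write $v_r(y)=(1,y,\dots,y^r)$, and let $\langle E\rangle_r$ be the span of $\{v_r(x):x\in E\}$. For $r=n-k-2$, define
$$\mathrm{syn}(u)=\sum_{x\in\mathcal D}\omega_xu_x\,v_r(x),\qquad \omega_x=\prod_{x'\in\mathcal D\setminus\{x\}}(x-x')^{-1}.$$
By Lagrange interpolation, $\sum_x\omega_xx^i$ is $0$ for $0\le i\le n-2$ and is $1$ for $i=n-1$. So $\mathrm{syn}$ is surjective with kernel $V$, and
$$V_{\mathcal D\setminus E}=\mathrm{syn}^{-1}\langle E\rangle_r,\qquad \mathrm{syn}(u^*)=(0,\dots,0,1).$$

Suppose $F(u)\ne0$ and $u\notin V$. Compose $F$ with a linear section of $\mathrm{syn}$ whose image contains $u$. The result has a homogeneous component $f$ that is nonzero at $\mathrm{syn}(u)$. We call $f$ a *form attached to $(F,u)$*. It has degree at most $\deg F$. Since $\mathbb F$ is infinite, it vanishes on $\langle E\rangle_r$ whenever $F$ vanishes on $V_{\mathcal D\setminus E}$.

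For $x\in\mathbb F$, define $\pi_x:\mathbb F^{r+1}\to\mathbb F^r$ by $(\pi_xs)_i=s_{i+1}-xs_i$. This map is surjective, its kernel is spanned by $v_r(x)$, and
$$\pi_xv_r(Y)=(Y-x)\,v_{r-1}(Y).\tag{4.1}$$

### 4.2 An algebraic covering bound

**Lemma 4.1.** *Let $0\le e\le r$, and let $f$ be a form of degree $t$ on $\mathbb F^{r+1}$ with $f(v_r(Y))\ne0$ in $\mathbb F[Y]$. Let $\mathcal E$ be a finite family of $e$-subsets of $\mathbb F$ such that $f$ vanishes on $\langle E\rangle_r$ for all $E\in\mathcal E$. Then $|\mathcal E|\le t\binom re$.*

*Proof.* We use induction on $e$. If $e=0$ and $\mathcal E=\{\emptyset\}$, then $f(0)=0$ and $f\neq0$, so $t\ge1$.

Let $e\ge1$ and fix $x\in\mathbb F$. The map $s\mapsto(s_0,\pi_xs)$ is invertible, so we can write
$$f(s)=\sum_{j=0}^ts_0^{\,t-j}f_{x,j}(\pi_xs),$$
where $f_{x,j}$ is a form of degree $j$. By (4.1),
$$f(v_r(Y))=\sum_j(Y-x)^jf_{x,j}(v_{r-1}(Y)).$$
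Let $j_x$ be the least $j$ with $f_{x,j}(v_{r-1}(Y))\ne0$. Then $(Y-x)^{j_x}$ divides $f(v_r(Y))$. This polynomial is nonzero of degree at most $tr$, so $\sum_xj_x\le tr$.

If $x\in E\in\mathcal E$, then $\langle E\rangle_r=\pi_x^{-1}\langle E\setminus\{x\}\rangle_{r-1}$. On this space $s_0$ varies independently of $\pi_xs$, so every $f_{x,j}$ vanishes on $\langle E\setminus\{x\}\rangle_{r-1}$. By the induction hypothesis for $f_{x,j_x}$, at most $j_x\binom{r-1}{e-1}$ members of $\mathcal E$ contain $x$. Summing over $x$ gives
$$e|\mathcal E|\le tr\binom{r-1}{e-1}=e\,t\binom re.\qquad∎$$

*Proof of Corollary 3.3.* Suppose a $t$-linear form $\phi$ vanishes on $(v_r(x_1),\dots,v_r(x_t))$ for all the allowed tuples. Then $\phi(s,\dots,s)$ vanishes on $\langle E\rangle_r$ for every $e$-subset $E$ of $\mathcal D$. By Lemma 4.1, it vanishes at $v_r(y)$. So $v_r(y)^{\otimes t}$ is in the span of the tensors $v_r(x_1)\otimes\dots\otimes v_r(x_t)$, over $\mathbb F$ and hence over $\mathbb F_q$. Pair this relation with $f_1\otimes\dots\otimes f_t$. ∎

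### 4.3 Proof of Theorem 1.1

For Item 1, let $F$ be the given polynomial, and let $f$ be a form attached to $(F,u^*)$, of degree $t'\le t$. The coefficient of $Y^{rt'}$ in $f(v_r(Y))$ is $f(0,\dots,0,1)\ne0$. By Lemma 4.1, $F$ vanishes on at most $t\binom re=(t/\tau)\binom ne$ of the spaces $V_I$. Also,
$$\tau=\prod_{i<e}\frac{n-i}{r-i}\ge(n/r)^e\ge(1-\rho)^{-e}.$$

For Item 2, let $\ell_S$ be a nonzero parity check supported on a $(k+2)$-set $S\subseteq\mathcal D$. Say that $S$ *serves* an $e$-set $E$ if $S\cap E=\emptyset$ and $\ell_S(u)\ne0$. In that case $\ell_S$ vanishes on $V_{\mathcal D\setminus E}$.

Since $u\notin V_{\mathcal D\setminus E}$, every $(k+1)$-subset of $\mathcal D\setminus E$ extends to a set that serves $E$. So at least $\binom{n-e}{k+1}/(k+2)\ge\binom{n-e}{k+2}/n$ sets serve $E$. This is a $1/(n\tau)$ fraction of all $(k+2)$-sets.

Draw $\lceil n^2\tau\rceil$ sets independently and uniformly. The probability that some $E$ is not served is at most $2^n\exp(-n)<1$. For a successful draw, take the product of the drawn checks that are nonzero at $u$. ∎

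### 4.4 Proof of Theorem 1.3

For Item 1, the system (1.1) with $j=e$ has full column rank at $u$. Take a maximal minor that is nonzero at $u$. It has degree at most $e+1$ in the word. It vanishes on $N_e$, because there the error locator gives a nonzero solution.

For Item 2, put $j=\beta(u)$. If $j=0$ then $u\in V$, so assume $j\ge1$. By Section 4.1, it suffices to show that a form $f$ of degree at most $t$ vanishes at $\mathrm{syn}(u)$ if it vanishes on $\langle E\rangle_r$ for all $e$-subsets $E\subset\mathcal D$.

**Claim 4.2.** *For $0\le i\le j$, the form $f$ vanishes on $\langle S\cup E\rangle_r$ whenever $S\subset\mathbb F$, $|S|\le i$, $E\subset\mathcal D$ and $|E|\le e-i\lambda$.*

*Proof.* The case $i=0$ is the hypothesis. Assume the claim for some $i<j$. Take $S,E$ with $|S|\le i$ and $|E|\le e-(i+1)\lambda$. Put $a=|S\cup E|$, so that $a\le e-\lambda\le r-\lambda$.

Let $\pi$ be the composition of the maps $\pi_x$ over $x\in S\cup E$. Complete the coordinates of $\pi(s)$ to a coordinate system, and expand $f$ in the added coordinates. The coefficients are forms $f_\mu(\pi(s))$ of degree at most $t$.

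By the induction hypothesis, each $f_\mu$ vanishes on $\langle E'\rangle_{r-a}$ for every $\lambda$-subset $E'$ of $\mathcal D\setminus(S\cup E)$. The number of these subsets is at least
$$\binom{n-a}\lambda\ge(n/r)^\lambda\binom{r-a}\lambda>t\binom{r-a}\lambda .$$
By Lemma 4.1, each $f_\mu$ vanishes on the whole curve $v_{r-a}$. So $f$ vanishes on $\langle S\cup E\cup\{y\}\rangle_r$ for every $y\in\mathbb F$. ∎

Let $(A,B)$ be a nonzero solution of (1.1). Then $A=\sum_iA_iX^i$ is nonzero, since $k+j<n$. The vector $s=\mathrm{syn}(u)$ satisfies
$$\sum_iA_is_{i+l}=0\qquad(0\le l\le r-j),\tag{4.2}$$
because the left side equals $\sum_x\omega_xx^lB(x)$ and $\deg(X^lB)\le n-2$.

For every nonzero $A$ of degree at most $j$, the equations (4.2) are linearly independent. So the pairs $([A],s)$ that satisfy them form a vector bundle of rank $j$ over $\mathbb P^j$, which is irreducible. On the dense open set where $A$ has $j$ distinct roots, the fibre is $\langle S\rangle_r$, where $S$ is the set of roots. By Claim 4.2, $f(s)$ vanishes on these fibres. It therefore vanishes on the whole bundle, and in particular at $\mathrm{syn}(u)$. ∎

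## 5 Equations on a Variety — Johnson Radius

We prove a statement about formal words, with degrees measured by valuations.

Let $\mathbb K\supseteq\mathbb F$ be a field and let $w\in\mathbb K^{\mathcal D}$. A *valuation* means a Krull valuation of $\overline{\mathbb K}$ that is trivial on $\mathbb F$, written multiplicatively as $|\cdot|$. Its ring is $\mathcal O=\{a:|a|\le1\}$, and a bar denotes reduction to its residue field. Put
$$H=\prod_{x\in\mathcal D}\max(1,|w_x|).$$
A valuation *specializes $w$ to $u\in\mathbb F^{\mathcal D}$* if $|w_x-u_x|<1$ for all $x$. We write $w\in V_I$ when $w$ satisfies the linear equations of $V_I$.

**Theorem 5.1.** *Let $m\ge1$ be an integer and let $\delta\le1-\sqrt\rho-\sqrt\rho/m$. There are a nonzero $\Phi\in\mathbb K$ and a positive integer $C\le4(m+1)^5/\rho$ such that every valuation satisfies the following.*

- ***Degree:*** $|\Phi|\le H^C$.
- ***Agreement:*** *If the valuation specializes $w$ to $u$ and $|\Phi|=1$, then $u\in V_I$ implies $w\in V_I$, for every $I$ with $|I|\ge(1-\delta)n$.*

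For a polynomial $Q$, let $|Q|$ be the largest value of its coefficients. Gauss's lemma gives $|QQ'|=|Q||Q'|$. We order monomials lexicographically with $Y>X$, and call a polynomial *normalized* if its leading coefficient is $1$. A normalized polynomial has $|Q|\ge1$, so its normalized factors have value at most $|Q|$.

### 5.1 The Guruswami–Sudan system

Set
$$T=(m+1)\sqrt\rho\,n,\qquad L=\lfloor(m+1)/\sqrt\rho\rfloor\ge2,\qquad b=L\binom{m+1}2 .$$
Consider the polynomials $Q(X,Y)$ of $(1,k+1)$-weighted degree less than $T$. They have $Y$-degree at most $L$. They form a space of dimension at least $T^2/(2(k+1))=(m+1)^2n/2$.

Let $M(w)$ be the linear system requiring $Q$ to vanish with multiplicity $m$ at every point $(x,w_x)$ [GS99]. It has $\binom{m+1}2$ rows for each $x$, and their entries are polynomials in $w_x$ over $\mathbb F$ of degree at most $L$. We use three consequences.

1. The kernel of $M(w)$ has dimension $s\ge(m+1)n/2$.
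2. Every minor of $M(w)$ has value at most $H^b$.
3. Over any extension of $\mathbb F$, suppose $Q$ solves $M(u)$ and $P$ has degree at most $k$ and agrees with $u$ in at least $(1-\delta)n$ positions. Then $Q(X,P(X))=0$. Indeed, this polynomial has degree less than $T$, and it has at least $m(1-\delta)n\ge T$ zeros counted with multiplicity.

### 5.2 Proof of Theorem 5.1

The elements $\Delta$, $\theta$ and $\Psi$ constructed below do not depend on a valuation. The estimates hold for every valuation.

#### 5.2.1 Step 1: The common factor is small

Let $Q_1,\dots,Q_s$ be the reduced echelon basis of the kernel of $M(w)$. Thus the $Q_i$ are normalized, and the leading monomial of each occurs in no other.

Choose rows of $M(w)$ that form a basis of its row space. In these rows, the columns other than those of the $s$ leading monomials form a square matrix. It is invertible, because a kernel vector with zero coefficients at all $s$ leading monomials is zero. Let $\Delta\ne0$ be its determinant, and put
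$$h=H^b/|\Delta|\ge1.$$
Consider the coefficient matrix of $Q_1,\dots,Q_s$. By Cramer's rule, each of its nonzero entries and $s\times s$ minors is, up to sign, a minor of $M(w)$ divided by $\Delta$. So all of them have value at most $h$.

Let $G\in\mathbb K[X,Y]$ be the normalized greatest common divisor of the $Q_i$. Write $Q_i=GU_i$ and $g=|G|\ge1$.

**Claim 5.2.** $g^s\le h$.

*Proof.* The $U_i$ are normalized and have distinct leading monomials. So their coefficient matrix has an $s\times s$ minor equal to $\pm1$. Let $B$ be an $s\times s$ submatrix whose determinant has the largest value; then $|\det B|\ge1$.

Put $(U'_i)_i=B^{-1}(U_i)_i$. By Cramer's rule, the $U_i'$ have coefficients in $\mathcal O$. Their coefficient matrix contains an identity submatrix, so their reductions are linearly independent.

Write $G=aG'$ with $|a|=g$ and $|G'|=1$. The reduction of $G'$ is nonzero, so the reductions of the $G'U_i'$ are also independent. Hence some $s\times s$ minor of $(G'U'_i)_i$ has value $1$. The corresponding minor of $(Q_i)_i=aB\,(G'U_i')_i$ has value $g^s|\det B|\ge g^s$. That minor has value at most $h$. ∎

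#### 5.2.2 Step 2: A resultant for the cofactors

If $U_1$ does not involve $Y$, put $\Theta=U_1$. Otherwise, choose an $\mathbb F$-linear combination $U$ of the $U_i$ that is coprime to $U_1$, and put $\Theta=\mathrm{Res}_Y(U_1,U)$. Such a $U$ exists: each irreducible factor of $U_1$ excludes only a proper subspace of $\mathbb F^s$, and $\mathbb F$ is infinite.

In both cases $\Theta\in\mathbb K[X]$ is nonzero. Let $\theta$ be one of its nonzero coefficients. Since $|U_i|\le h$,
$$|\theta|\le h^{2L}.\tag{5.1}$$
When $h=1$, the polynomial $\Theta$ lies in the ideal of $\mathcal O[X,Y]$ generated by the $U_i$.

#### 5.2.3 Step 3: Hensel lifting for the common factor

Let $R\in\mathbb K[X,Y]$ be a normalized irreducible factor of $G$ that involves $Y$. Write $R(X,Y)=\tilde R(X,Y^\kappa)$, where $\kappa\ge1$ is the largest possible power of the characteristic. Then $\tilde R$ is separable in $Y$, and $|\tilde R|\le g$. Let $d$ be its $Y$-degree.

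Choose $x_0\in\mathbb F$ such that $\tilde R(x_0,Y)$ has $d$ distinct roots, and let $c$ be its leading coefficient. Each root $y$ satisfies $|cy|\le g$. This is clear if $|y|\le1$, and otherwise it follows from $|c||y|^d\le g|y|^{d-1}$. Hence the coefficients of
$$c^d\tilde R(x_0+X,\,y+Y)=\sum_{i,j}a_{ij}X^iY^j$$
have value at most $g^{d+1}$. Here $a_{00}=0$. The coefficient $\xi:=a_{01}$ is nonzero and satisfies $|\xi|\le|c|g^d$.

Let $\gamma=y+\sum_{t\ge1}\alpha_t(X-x_0)^t$ be the unique power series root of $\tilde R$ with constant term $y$. Comparing coefficients gives
$$\xi\alpha_t=-\sum_{2i+j\ge2}a_{ij}\sum_{\substack{t_1+\dots+t_j=t-i\\ t_1,\dots,t_j\ge1}}\alpha_{t_1}\cdots\alpha_{t_j}.$$
In each term, $\sum_l(2t_l-1)=2t-2i-j\le2t-2$. By induction on $t$,
$$|\alpha_t|\le\big(g^{d+1}/|\xi|\big)^{2t-1}.\tag{5.2}$$

Let $J=\{0,\kappa,2\kappa,\dots,k\kappa\}$. We attach a nonzero element $\psi$ to each pair $(R,y)$, according to two cases.

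- **Type I: $\alpha_t\ne0$ for some $t<T$ outside $J$.** Take the least such $t$, and put $\psi=\xi^{2t}\alpha_t$. By (5.2), $|\psi|\le|\xi|\,g^{(d+1)(2t-1)}$.

- **Type II: there is no such $t$.** Let $\gamma_0$ be the sum of the terms of $\gamma$ indexed by $J$. The polynomial $\tilde R(X,\gamma_0)$ is divisible by $(X-x_0)^{\lceil T\rceil}$. It has degree less than $T$, because $R$ has weighted degree less than $T$. So it is zero, and $\gamma=\gamma_0$ by uniqueness. Then $Y^\kappa-\gamma(X)$ is a normalized factor of $G$ over $\overline{\mathbb K}$, so $|\gamma|\le g$. Put
$$\psi=\xi\prod_{x\in\mathcal D:\ \gamma(x)\ne w_x^\kappa}\big(\gamma(x)-w_x^\kappa\big).$$
This satisfies $|\psi|\le|\xi|\,g^nH^\kappa$.

We now bound the exponents of $g$, using $|\xi|\le g^{d+1}$. In Type I the exponent is at most $2T(L+1)\le3TL\le3(m+1)^2n$. In Type II it is at most $L+1+n\le3(m+1)^2n$, since $L\le(m+1)\sqrt n$. As $3(m+1)^2n\le6(m+1)s$, Claim 5.2 gives, in both cases,
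$$|\psi|\le h^{6(m+1)}H^\kappa .$$

Let $\Psi$ be the product of the elements $\psi$ over all pairs $(R,y)$. Each $\psi$ lies in the separable extension $\mathbb K(y)$, and conjugate roots give conjugate elements. So $\Psi\in\mathbb K$. The sum of $\kappa$ over all pairs is at most $\deg_YG\le L$. Therefore
$$|\Psi|\le h^{6(m+1)L}H^L.\tag{5.3}$$

#### 5.2.4 Step 4: Bounding the degree of $\Phi$

Put $\nu=7(m+1)L$ and
$$\Phi=\Delta^{\nu+1}\,\theta\,\Psi .$$
Since $\nu\ge2L+6(m+1)L$ and $|\Delta|h=H^b$, the bounds (5.1) and (5.3) give
$$|\Phi|\le|\Delta|\,H^{b\nu+L}.\tag{5.4}$$
So the degree property holds with
$$C=b(\nu+1)+L\le4m(m+1)^2L^2+L\le4(m+1)^3L^2\le\frac{4(m+1)^5}\rho .$$

#### 5.2.5 Step 5: Proving the agreement property

Suppose the valuation specializes $w$ to $u$, and $|\Phi|=1$. Then $H=1$, and (5.4) forces $|\Delta|=1$. So $h=1$, and $g=1$ by Claim 5.2.

Now $\theta$ and all the $\psi$ lie in $\mathcal O$, and their product is a unit. So each of them is a unit. From $|\psi|\le|\xi|\le|c|\le1$, every $\xi$ and every $c$ is a unit too. Hence all the roots $y$ lie in $\mathcal O$, and by (5.2) so do all the $\alpha_t$.

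Let $P\in\mathbb F[X]$ have degree at most $k$ and agree with $u$ on a set $I$ with $|I|\ge(1-\delta)n$. Each $\bar Q_i$ solves $M(u)$, so
$$\bar G(X,P)\,\bar U_i(X,P)=0\qquad\text{for all }i.$$
The polynomials $\bar U_i(X,P)$ do not all vanish, because $\bar\Theta\ne0$. Hence $\bar G(X,P)=0$, and so $\bar R(X,P)=0$ for one of the factors $R$ of Step 3.

It follows that $P(x_0)^\kappa=\bar y$ for some root $y$ of $\tilde R(x_0,Y)$. This root remains simple after reduction, because $\bar\xi\ne0$. By uniqueness of Hensel lifts,
$$P^\kappa=\bar\gamma .$$

The expansion of $P^\kappa$ in powers of $X-x_0$ is supported on $J$. In Type I we would have $\bar\alpha_t\ne0$ for some $t\notin J$, since $\psi$ and $\xi$ are units. So $(R,y)$ is of Type II, and every factor of $\psi$ is a unit.

For $x\in I$, the element $\gamma(x)-w_x^\kappa$ reduces to $P(x)^\kappa-u_x^\kappa=0$. It is therefore not a factor of $\psi$, which means that $\gamma(x)=w_x^\kappa$. Finally, $\gamma=P_*^\kappa$ for some $P_*\in\overline{\mathbb K}[X]$ of degree at most $k$. Thus $P_*$ agrees with $w$ on $I$, and $w\in V_I$. ∎

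### 5.3 Proofs of Theorem 1.5 (Johnson bound) and Corollary 3.2

We use Chevalley's theorem: every local subring of $\mathbb K$ is dominated by a valuation ring of $\overline{\mathbb K}$. In particular, valuations of $\mathbb K$ extend to $\overline{\mathbb K}$.

*Proof of Theorem 1.5, Johnson bound.* If $W$ is a point there is nothing to prove. Otherwise let $\mathbb K=\mathbb F(W)$, let the $w_x$ be the coordinate functions, and take $\Phi$ from Theorem 5.1. Note that $w\in V_I$ if and only if $W\subseteq V_I$.

Let $\tilde W$ be the normalization of the projective closure of $W$, and let $\mathcal H$ be the pullback of the hyperplane at infinity. Measure divisors on $\tilde W$ by their intersection with $\mathcal H^{\dim W-1}$. Then $\mathcal H$ has degree $\deg W$, and principal divisors have degree $0$.

Each $w_x$ has poles bounded by $\mathcal H$. By the degree property, $\Phi$ has poles bounded by $Cn\mathcal H$. So its divisor of zeros has degree at most $Cn\deg W$. The image of this divisor meets $W$ in a proper closed subset whose degree is no larger.

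Let $u\in W$ be exceptional, and let $\tilde u\in\tilde W$ lie above it. By normality, $\Phi$ is regular at $\tilde u$. A valuation dominating the local ring at $\tilde u$ specializes $w$ to $u$. By the agreement property, $\Phi(\tilde u)=0$, so $u$ lies in the closed subset above.

When $W$ is an affine space, $\Phi$ is itself a polynomial on $W$ of degree at most $Cn$. ∎

*Proof of Corollary 3.2.* Apply Theorem 5.1 with $\mathbb K=\mathbb F(Z_1,\dots,Z_l)$, and put $\Phi'=\Phi\prod_xb_x^C$. Every valuation satisfies
$$|\Phi'|\le\prod_x\max(|a_x|,|b_x|)^C .$$
The valuations of irreducible polynomials show that $\Phi'$ is a polynomial. The total-degree valuation shows that $\deg\Phi'\le Cdn$.

Suppose $\Phi'$ and all the $b_x$ are nonzero at $z$. A valuation dominating the local ring at $z$ then specializes $w$ to $w(z)$ and has $|\Phi|=1$, so the agreement property applies. By Schwartz–Zippel, $\Phi'(z)=0$ with probability at most $Cdn/|S|$. ∎

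## 6 Equations on a Variety — Capacity

In this section, implied constants depend only on $\rho_0$ and $\eta$. We use three standard facts about degree [Hei83]:

- Degree satisfies Bézout's inequality.
- The closure of a linear image of a closed set has no larger degree.
- A closed set of degree $a$ is cut out by polynomials of degree at most $a$.

The last fact gives the final sentence of Theorem 1.5 in the capacity case. We also use the interpolation step of [BCPZZ26], in the form given in [HKS26, Section 5]. Below, $P^{(i)}$ is the $i$-th Hasse derivative.

**Lemma 6.1 (Hidden-derivative interpolation).** *For $\rho_0,\eta>0$ there are constants $d,m$ such that the following holds for large $n$ and $\rho\ge\rho_0$. There are a set of monomials in $X,Y_0,\dots,Y_d$, of $(1,k+1,\dots,k+1)$-weighted degree less than $m(1+\eta)(k+1)$, and a homogeneous linear system in the coefficients of a polynomial $Q$ supported on them, with these properties.*

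1. *There are fewer equations than unknowns.*
2. *The entries are polynomials of degree $O(1)$ in the received word $u$.*
3. *Every solution satisfies $Q(X,P,P^{(1)},\dots,P^{(d)})=0$ for each $P$ of degree at most $k$ that agrees with $u$ in at least $(1+\eta)(k+1)$ positions.*

The lemma applies to our agreement sets, since $(1-\delta)n\ge(\rho+\eta)n\ge(1+\eta)(k+1)$.

### 6.1 Proof of Theorem 1.5 (capacity bound)

#### 6.1.1 Step 1: Interpolating on $W$

Solve the system over $\mathbb F(W)$ by Cramer's rule. This gives a polynomial $Q(u;X,Y_0,\dots,Y_d)$ of total degree $O(n)$ that solves the system at every $u\in W$. One of its coefficients, say $c(u)$, is not identically zero on $W$. The set $W\cap\{c=0\}$ has degree $O(n)\deg W$, and we include it in our closed set.

Now let $u$ be exceptional with $c(u)\ne0$. Let $P$ have degree at most $k$ and agree with $u$ on a set $I$ with $|I|\ge(1-\delta)n$ and $W\not\subseteq V_I$.

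#### 6.1.2 Step 2: Parameterizing $P$

Start with $Q(u;\cdot)$ and repeatedly differentiate with respect to the highest $Y_i$ that occurs. Stop just before the result ceases to vanish at $(P,\dots,P^{(d)})$. Each derivative is a nonzero polynomial, since for large $n$ the characteristic exceeds the $Y$-degree. The process stops, because a nonzero polynomial in $X$ alone does not vanish under this substitution.

We obtain a polynomial $R(u;X,Y_0,\dots,Y_i)$ that vanishes at $(P,\dots,P^{(i)})$, while $\partial R/\partial Y_i$ does not. It is a partial derivative of $Q$ with $Y_{i+1},\dots,Y_d$ set to zero, so there are $O(1)$ possibilities for $(R,i)$.

Choose $x_0$, from a fixed set of $O(n)$ points, at which $\partial R/\partial Y_i$ remains nonzero after the substitution. Write $P=\sum_{l\le k}y_l(X-x_0)^l$ and $\mathbf y=(y_0,\dots,y_i)$. Then
$$\sigma(u,\mathbf y):=\frac{\partial R}{\partial Y_i}(u;x_0,\mathbf y)\ne0 .$$

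For $1\le t\le k-i$, consider the coefficient of $(X-x_0)^t$ in $R(u;X,P,\dots,P^{(i)})=0$. It equals $\binom{t+i}i\sigma\,y_{i+t}$ plus other terms. Each other term is a polynomial of degree $O(n)$ in $(u,\mathbf y)$, times a product $y_{i+t_1}\cdots y_{i+t_j}$ with $1\le t_l<t$ and $\sum_lt_l\le t$. Such a product has $\sum_l(2t_l-1)\le2t-2$. The binomial coefficient is nonzero, because the characteristic exceeds $k$.

By induction, $y_{i+t}$ is a polynomial of degree $O(tn)$ in $(u,\mathbf y)$, divided by $\sigma^{2t-1}$. These formulas depend only on $(R,i,x_0)$. They define a polynomial $P_{u',\mathbf y'}$ of degree at most $k$ at every point $(u',\mathbf y')$ with $\sigma\ne0$, and $P=P_{u,\mathbf y}$. For $x\in\mathcal D$, the function
$$g_x(u',\mathbf y')=\sigma^{2k}\cdot\big(P_{u',\mathbf y'}(x)-u'_x\big)$$
is a polynomial of degree $O(n^2)$.

#### 6.1.3 Step 3: Imposing agreements

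For each of the $O(n)$ choices of $(R,i,x_0)$, build a tree with root $W\times\mathbb F^{i+1}$. Call a node $\Gamma$ *dominant* if its projection to $W$ is dense. The children of a dominant node are the components of $\Gamma\cap\{g_x=0\}$, over all $x$ for which $g_x$ is not identically zero on $\Gamma$. Other nodes have no children.

The dimension drops at each level, so the depth is at most $d+2$. By Bézout's inequality, the total degree grows by a factor $O(n^3)$ per level. So the closures of the projections of all non-dominant nodes, in all the trees, form a proper closed subset of $W$ of degree $n^{O(d)}\deg W$.

It remains to show that this subset contains $u$. Let $\Gamma$ be a dominant node containing $(u,\mathbf y)$. Then $\Gamma\cap\{\sigma\ne0\}$ is dense in $\Gamma$, so its projection is dense in $W$. If all the $g_x$ with $x\in I$ vanished on $\Gamma$, this projection would lie in $V_I$, giving $W\subseteq V_I$.

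So some $g_x$ with $x\in I$ is not identically zero on $\Gamma$. It vanishes at $(u,\mathbf y)$, so a child of $\Gamma$ contains that point. Descending from the root, we reach a non-dominant node containing $(u,\mathbf y)$. ∎

**Discussion and two open questions.** The lower bound of Theorem 1.1 relies on a curve of degree less than $n$ through the columns of the parity-check matrix. Do the Hamming neighbourhoods of random linear codes over large fields have defining equations of polynomial degree?

Theorem 1.1, applied to $u^*$, shows that the loss in Theorem 1.3 must grow with $t$. We do not know whether it is truly a multiplicative factor $\log t$ when $\beta(u)$ is large.
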